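\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round,authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Aassumption}{Assumption}
\newtheorem{Bassumption}{Assumption}
\renewcommand{\theAassumption}{A.\arabic{Aassumption}}
\renewcommand{\theBassumption}{B.\arabic{Bassumption}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\eig}{eig}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{A rate-optimal two-pass regression for time-varying\\ risk premia under endogenous delisting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We estimate time-varying risk premia when entry, delisting and firm characteristics may depend in an unknown way on past returns and on unobserved factor loadings. The setting is a conditional linear factor model of fixed dimension, with no-arbitrage restrictions, bounded regressors and weakly dependent errors. We assume that last returns are recorded and that the conditional mean and covariance of the factors follow a parametric model. Suppose that up to $n$ stocks are listed at each of $T$ dates, that the stocks with at least $L$ past returns identify the premia, and that these stocks and their characteristics turn over in no less than about $H\le L$ periods. Under regularity conditions, a corrected two-pass regression estimates the cross-sectional component of the premia at rate $\{T\min(n,HL^2)\}^{-1/2}$. It gives asymptotically normal inference at rate $\sqrt{nT}$ when $n=o(HL^2)$. With at least two factors, no estimator has a better worst-case rate. This holds for every $H$ if the model has a firm characteristic, and for $H=L$ if it has none.
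\end{abstract}

\section{Introduction}

In a large economy without arbitrage, the intercepts of a factor model are linear in its loadings \citep{ross,cr}. The slope $\nu_t$ of that relation is the difference between the risk premia and the conditional means of the factors. It is the part of the premia that a cross-section can reveal, and the two-pass regression of \cite{bjs} and \cite{fm} is designed to estimate it. \cite{gos} (henceforth GOS) extend the method to time-varying loadings and to unbalanced panels of $n$ stocks and $T$ dates. After a bias correction, they obtain the rate $\sqrt{nT}$ when $n=O(T^{\gamma})$ with $\gamma<3$. \cite{bgs} (henceforth BGS) penalize the first pass in order to choose among instruments and characteristics, and they prove consistency.

Both papers assume that the presence of a stock in the sample is independent of its idiosyncratic shocks. The data of BGS show how strong this assumption is. Firms delist after poor returns, and stocks priced below five dollars are screened out. Several of the characteristics, such as size, momentum and short-term reversal, are built from the same past returns. The stocks that remain, and the characteristics they display, are then informative about the errors in their estimated loadings. Averaging over stocks need not remove those errors.

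This paper determines how much of the benefit of a large cross-section is left when the independence assumption is dropped. We use no model for delisting and no exclusion restriction. The presence of a stock at date $t$ and its characteristics may depend on anything determined by date $t-1$, including its true loadings. Let $n$ now bound the number of stocks listed at one date. Two time scales govern the answer. The first is a length $L$ such that the stocks with at least $L$ past returns identify the premia. The second is the time $H\le L$ over which those stocks and their characteristics turn over. Under the assumptions of Section~\ref{sec_model} and Appendix~\ref{app_reg}, the minimax rate for the parameter $\nu$ of $\nu_t$ is
\begin{equation}
r_{n,T}=\frac{1}{\sqrt{T\,\min(n,HL^2)}}.
\label{eq_rate}
\end{equation}
The main assumptions are that last returns are recorded and that the first two conditional moments of the factors are correctly specified.

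Theorem~\ref{th_upper} gives an explicit estimator with this rate. When $n=o(HL^2)$, it is asymptotically normal at rate $\sqrt{nT}$, with standard errors that allow for weak cross-sectional dependence of unknown form. Theorem~\ref{th_lower} gives a lower bound that matches up to a constant. It requires at least two factors, and $H=L$ if there are no characteristics. The effective size of the cross-section is thus capped at $HL^2$. The cap is $L^3$ when the loadings depend on common instruments only and each stock has one listing spell. It falls to $L^2$ when they may depend on a characteristic that is renewed every period. No bias correction removes it.

Survival biases in return data are well known \citep{bgir,shumway,linn}. \cite{wc} treat dropout that depends on individual slopes through a parametric model of dropout, and \cite{chamberlain} shows that feedback can destroy identification in short panels with heterogeneous slopes. \cite{cs} study two-way fixed effects estimators in unbalanced panels where selection may depend on the effects and on past outcomes, with both dimensions of the same order. The fixed-$T$ corrections of \cite{shanken}, \cite{ks} and \cite{rrz} do not address selection on past shocks. The natural benchmark under such selection is the pricing equation for managed portfolios \citep{cochrane}. It remains valid, but yields only the rate $\sqrt T$, and we use it as a pilot. We know of no earlier result that attains $\sqrt{nT}$ under selection of this generality, or that identifies the rate (\ref{eq_rate}).

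Several ingredients are borrowed. Forming portfolios on loadings estimated from earlier data goes back to \cite{bjs} and \cite{fm}. We correct the exposures of such portfolios by recursive ridge regression, and analyze the correction with a known identity \citep[see][]{zk}. The second pass is an orthogonal moment condition in the sense of \cite{dml}. The lower bound compares two mixtures, as in \citet[Chapter 2]{tsybakov}. Its new element is a delisting rule that reproduces a change in $\nu$ exactly, whatever the number of stocks.

Section~\ref{sec_model} sets out the model. Section~\ref{sec_estim} constructs the two passes and states the upper bound. Section~\ref{sec_lower} states the lower bound, and Section~\ref{sec_conc} concludes. Appendix~\ref{app_reg} collects the regularity conditions, and Appendices~\ref{app_lemma} to \ref{app_prop} contain the proofs.

\section{Model specification}
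\label{sec_model}

There are finitely many stocks $i$ and dates $t=1,\ldots,T$. The indicator $I_{i,t}$ equals one if the excess return $R_{i,t}$ is recorded, and $\sum_iI_{i,t}\le n$ at each date. We observe the indicators, the factors $f_t\in\real^K$ and the common instruments $Z_{t-1}\in\real^p$. When $I_{i,t}=1$, we also observe $R_{i,t}$ and the characteristics $Z_{i,t-1}\in\real^q$. Let $\tilde Z_{t-1}=(1,Z_{t-1}^\top)^\top$ and $D_t=I_K\otimes\tilde Z_{t-1}^\top$. Under the no-arbitrage restrictions, the model of GOS and BGS is
\begin{equation}
\begin{gathered}
R_{i,t}=b_{i,t}^\top(f_t+\nu_t)+\varepsilon_{i,t},\\
b_{i,t}=A_i+B_iZ_{t-1}+C_iZ_{i,t-1},\qquad \nu_t=D_t\nu .
\end{gathered}
\label{eq_model}
\end{equation}
The parameter of interest is $\nu\in\real^{K(p+1)}$. We set $\varepsilon_{i,t}=0$ when $I_{i,t}=0$.

Let $z_{i,t}=(1,Z_{i,t-1}^\top)^\top$, and let $c_t$ list the products $\tilde Z_{t-1,l}\tilde Z_{t-1,m}$, $l\le m$, and $f_{t,k}\tilde Z_{t-1,l}$. Expanding (\ref{eq_model}) gives the linear regression
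\[
R_{i,t}=\beta_i^\top x_{i,t}+\varepsilon_{i,t},
\]
where $x_{i,t}\in\real^d$ stacks $c_t$, $Z_{i,t-1}\otimes\tilde Z_{t-1}$ and $Z_{i,t-1}\otimes f_t$. We use two properties of these regressors. First, $x_{i,t}=x(z_{i,t},c_t)$, where the bilinear map $x(z,c)$ selects distinct entries of $z\otimes c$. Second, $x_{i,t}$ is affine in $f_t$. If $W_{i,t}^\top$ denotes its slope, then $b_{i,t}=W_{i,t}\beta_i$, and $W_{i,t}$ is linear in $z_{i,t}$ with coefficients that depend only on $Z_{t-1}$.

The filtration $\F_t$ contains the data up to date $t$ and any unobserved variables that drive them. We put $\G_t=\F_{t-1}\vee\sigma(f_t)$. Asymptotic statements refer to sequences of economies in which $K,p,q$ and the constants $M,\chi\ge1$ below are fixed, while
\begin{equation}
n\to\infty,\qquad L\to\infty,\qquad T\ge2L,\qquad 1\le H\le L .
\label{eq_regime}
\end{equation}

\begin{Aassumption}[Predictable listing]\label{a_list}
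The coefficients $\beta_i$ are $\F_0$-measurable. The variables $I_{i,t}$, $Z_{t-1}$ and $Z_{i,t-1}$ are $\F_{t-1}$-measurable, and $\E[\varepsilon_{i,t}\mid\G_t]=0$.
\end{Aassumption}

This assumption replaces the independent sampling of GOS and BGS. It allows exits at a price barrier, screens on lagged prices, and takeovers decided on private information about $\beta_i$. A bad return may cause an exit, provided that this return is recorded.

\begin{Aassumption}[Conditional moments of the factors]\label{a_fac}
We have $\E[f_t\mid\F_{t-1}]=\mu_t(\alpha_0)$ and $\mathrm{Var}(f_t\mid\F_{t-1})=\Sigma_t(\alpha_0)$. The functions $\mu_t(\cdot)$ and $\Sigma_t(\cdot)$ are observed at $t-1$ and are defined on a convex set of fixed dimension. On that set they are twice continuously differentiable, they and their first two derivatives are bounded by $M$, and $\eig_{\min}\Sigma_t(\alpha)\ge1/M$. An estimator $\hat\alpha$ in that set satisfies $\hat\alpha-\alpha_0=O_p(T^{-1/2})$.
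\end{Aassumption}

BGS specify a linear conditional mean. We add a specification of the conditional covariance, which may be constant. The risk premia are $\lambda_t=\mu_t(\alpha_0)+\nu_t$.

Let $\mathcal T_i$ be the set of the first $L$ dates at which stock $i$ is recorded, and let $\hat Q_{x,i}=L^{-1}\sum_{t\in\mathcal T_i}x_{i,t}x_{i,t}^\top$. We call the stock \emph{seasoned} at $t$, and write $J_{i,t}=1$, if $I_{i,t}=1$, it has at least $L$ returns before $t$, and $\eig_{\min}\hat Q_{x,i}\ge1/\chi$. Otherwise $J_{i,t}=0$. This is a version of the trimming in GOS and BGS that uses past data only. With $\omega_i=\min(1,\chi/\|\beta_i\|)$, define
\[
Q_t=\frac1n\sum_iJ_{i,t}\,\omega_i\,D_t^\top b_{i,t}b_{i,t}^\top D_t,\qquad
\tau_t=\frac1n\sum_i\|J_{i,t}z_{i,t}-J_{i,t-1}z_{i,t-1}\|^2 .
\]

\begin{Aassumption}[Identification by seasoned stocks]\label{a_id}
The matrix $Q=T^{-1}\sum_tQ_t$ satisfies $\eig_{\min}Q\ge1/M$ with probability tending to one.
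\end{Aassumption}

\begin{Aassumption}[Turnover]\label{a_turn}
$T^{-1}\sum_t\E[\tau_t]\le M/H$.
\end{Aassumption}

Assumption~\ref{a_id} is the usual nondegeneracy of the loadings, restricted to seasoned stocks. It allows $L$ to be of the order of a typical listing duration. Assumption~\ref{a_turn} defines $H$ through an observable quantity. With bounded characteristics, it always holds for $H=1$ and a large enough $M$. If $q=0$ and each stock has one listing spell, it holds for $H=L$ and $M\ge2$, whatever the delisting rule. Indeed, at most $nT/L$ stocks are ever seasoned and each $J_{i,t}$ changes at most twice, so $\sum_t\tau_t\le2T/L$. Intermediate values of $H$ describe characteristics whose squared changes average $1/H$ per period.

\section{Estimation and inference}
\label{sec_estim}

The first pass estimates each stock's coefficients, forms portfolios, and corrects the estimated exposures of those portfolios. The second pass estimates $\nu$ from the portfolio returns. Below, $C$ and $c$ denote positive constants that depend only on $M$, $\chi$ and the fixed dimensions.

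\subsection{First-pass regression}

For each stock that becomes seasoned, let
\begin{equation}
\hat\beta_i=\argmin_{\beta}\ \frac1L\sum_{t\in\mathcal T_i}(R_{i,t}-\beta^\top x_{i,t})^2+2\,\mathrm{pen}_i(\beta).
\label{eq_first}
\end{equation}
The penalty is convex, has Lipschitz constant at most $M/\sqrt L$, and may depend on the data in $\mathcal T_i$. This covers least squares. It also covers the Overlap Group-LASSO of \cite{jacob} with the groups of BGS, bounded weights, and shrinkage of order $L^{-1/2}$.

Let $\psi(\beta)=\beta\min(1,\chi/\|\beta\|)$ be the projection on the ball of radius $\chi$. We form $K$ portfolios with weights, returns and exposures
\[
w_{i,t}=J_{i,t}W_{i,t}\psi(\hat\beta_i),\qquad
y_t=\frac1n\sum_iw_{i,t}R_{i,t},\qquad
\Gamma_t=\frac1n\sum_iw_{i,t}b_{i,t}^\top .
\]
The weights are known at $t-1$, so the idiosyncratic part of $y_t$ is centered and of order $n^{-1/2}$. The difficulty lies in $\Gamma_t$. The errors $\beta_i-\hat\beta_i$ are of order $L^{-1/2}$, and selection may give them a common sign among the remaining stocks.

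We learn the aggregate effect of these errors from later returns. Consider the larger set of portfolios with weights $\bar w_{i,t}=J_{i,t}\,\psi(\hat\beta_i)\otimes z_{i,t}$. These weights change only through turnover, and $w_{i,t}=P_t\bar w_{i,t}$ for a bounded matrix $P_t$ that depends only on $Z_{t-1}$. For an array $v=(v_i)_i$ of vectors in $\real^d$, put $\|v\|_n^2=n^{-1}\sum_i\|v_i\|^2$ and
\[
\Phi_t(c)v=\frac1n\sum_i\bar w_{i,t}\,x(z_{i,t},c)^\top v_i,\qquad
U_t=\frac1n\sum_i\bar w_{i,t}(R_{i,t}-\hat\beta_i^\top x_{i,t}).
\]
Write $\Phi_t=\Phi_t(c_t)$. At each date, we adjust the coefficients of all stocks jointly so as to fit the past portfolio residuals:
\begin{equation}
\begin{aligned}
\hat v_t&=\argmin_v\ \delta\|v\|_n^2+\sum_{s<t}\|U_s-\Phi_sv\|^2,\\
\hat\Gamma_t&=\frac1n\sum_iw_{i,t}\{W_{i,t}(\hat\beta_i+\hat v_{i,t})\}^\top .
\end{aligned}
\label{eq_ridge}
\end{equation}
The amount of shrinkage is
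\begin{equation}
\delta=\max\left(\frac1H,\frac{L}{\sqrt{nH}}\right).
\label{eq_delta}
\end{equation}
Let $G_t=\delta\,\mathrm{Id}+\sum_{s<t}\Phi_s^*\Phi_s$, where the adjoint is taken for $\|\cdot\|_n$. With $\mathbf e_l$ running over the coordinate vectors, define the leverage and the weight of date $t$ by
\[
h_t=\sum_l\big\|\Phi_t(\mathbf e_l)G_t^{-1}\Phi_t(\mathbf e_l)^*\big\|,\qquad \rho_t=\frac1{1+h_t}.
\]
The weight is small when past returns say little about current exposures, as may happen after a wave of exits. The quantities $\hat\Gamma_t$, $h_t$ and $\rho_t$ are known at $t-1$.

\begin{Lemma}[Accuracy of the corrected exposures]\label{lem_track}
Suppose that (\ref{eq_regime}) and Assumptions~\ref{a_list}, \ref{a_fac}, \ref{a_turn} and \ref{b_bound} to \ref{b_pe} hold. Let $\bar h=T^{-1}\sum_t\E[\min(1,h_t)]$. Then:

(i) $T^{-1}\sum_t\E[\rho_t\|\hat\Gamma_t-\Gamma_t\|^2]\le C(\delta/L^2+\bar h/n)$;

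(ii) $\lim_{B\to\infty}\limsup\,T^{-1}\sum_t\Pr(h_t>B)=0$;

(iii) $\bar h\to0$ if $\delta H\to\infty$.
\end{Lemma}

The order of magnitude has a simple explanation. The array of first-pass errors has squared norm of order $T/L^2$, whatever the selection rule. From one date to the next, the portfolio weights move by a squared distance of order $1/H$. An error that has appeared in portfolio returns is corrected and does not recur. Apart from the noise in returns, the squared exposure errors therefore add up to order $T/(HL^2)$.

\subsection{Second-pass regression}

The remaining exposure errors need not average out over time. We make them enter through martingale differences by using the discount factor
\[
m_t(\alpha,u)=1-\{\mu_t(\alpha)+D_tu\}^\top\Sigma_t(\alpha)^{-1}\{f_t-\mu_t(\alpha)\}.
\]
At the true values, $m_t=m_t(\alpha_0,\nu)$ satisfies
\begin{equation}
\E[m_t\mid\F_{t-1}]=1,\qquad \E[m_t(f_t+\nu_t)\mid\F_{t-1}]=0 .
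\label{eq_sdf}
\end{equation}
The pilot $\tilde\nu$ solves the linear equation $\sum_tm_t(\hat\alpha,\tilde\nu)D_t^\top y_t=0$. With $\hat m_t=m_t(\hat\alpha,\tilde\nu)$, the estimator is
\begin{equation}
\hat\nu=\hat Q^{-1}\frac1T\sum_t\rho_t\hat m_tD_t^\top(y_t-\hat\Gamma_tf_t),\qquad
\hat Q=\frac1T\sum_t\rho_t\hat m_tD_t^\top\hat\Gamma_tD_t .
\label{eq_nu}
\end{equation}
We use generalized inverses when a matrix is singular. For the standard errors, let
\[
\hat\xi_t=\sqrt n\,\rho_t\hat m_tD_t^\top\{y_t-\hat\Gamma_t(f_t+D_t\hat\nu)\},\qquad
\hat V=\frac1T\sum_t\hat\xi_t\hat\xi_t^\top .
\]

\begin{Theorem}[Rate and asymptotic normality of $\hat\nu$]\label{th_upper}
Under (\ref{eq_regime}) and Assumptions~\ref{a_list} to \ref{a_turn} and \ref{b_bound} to \ref{b_len},
\[
\|\hat\nu-\nu\|=O_p(r_{n,T}).
\]
If in addition $n=o(HL^2)$ and Assumption~\ref{b_var} holds, then $\hat V\to V$ in probability and
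\[
\sqrt{nT}\;\hat V^{-1/2}\hat Q\,(\hat\nu-\nu)\Longrightarrow N(0,I_{K(p+1)}).
\]
\end{Theorem}

The theorem does not require any stock to be listed for a nonvanishing fraction of the sample. For the risk premia, take $\hat\lambda_t=\mu_t(\hat\alpha)+D_t\hat\nu$. Since $r_{n,T}=o(T^{-1/2})$,
\[
\max_t\big\|\hat\lambda_t-\lambda_t-\{\mu_t(\hat\alpha)-\mu_t(\alpha_0)\}\big\|=o_p(T^{-1/2}).
\]
To first order, the path of the premia is thus estimated as if $\nu$ were known. The fast rate itself concerns $\nu$, and hence hypotheses such as $\nu=0$, which holds for correctly priced tradable factors.

\section{Optimality}
\label{sec_lower}

We now show that the term $HL^2$ is a limit of the data and not of our estimator.

\begin{Theorem}[Lower bound for all estimators]\label{th_lower}
Fix $K\ge2$, $p\ge0$ and $q\ge0$, and let $M$ and $\chi$ exceed a constant that depends only on $(K,p,q)$. Suppose that (\ref{eq_regime}) holds, with $H=L$ if $q=0$. For every sequence of estimators $\check\nu$, there is a sequence of economies satisfying Assumptions~\ref{a_list} to \ref{a_turn} and \ref{b_bound} to \ref{b_len} along which
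\[
\Pr\left(\|\check\nu-\nu\|\ge\frac{r_{n,T}}{252}\right)\ge\frac14 .
\]
In these economies, the factors and common instruments are i.i.d.\ with a known law, and the errors of listed stocks are standard normal. Each stock has one listing spell of at most $2L$ dates. Before that age, its delisting hazard given the observed past is constant.
\end{Theorem}

In the cases covered by Theorem~\ref{th_lower}, $\sqrt{nT}$-consistency over the whole class is therefore possible if and only if $n=O(HL^2)$. The last statement of the theorem shows that a regression of exits on past returns and characteristics would not reveal the selection.

The proof uses the conditional law of a stock's coefficients given its observed history. That law has a standard deviation of order $L^{-1/2}$. Removing a fraction $1/L$ of the stocks can shift its mean by order $L^{-3/2}$, and this gives the result for $q=0$. The next move of a characteristic can shift the mean by order $1/L$, in opposite directions for up and down moves. Since the move has size $H^{-1/2}$, both groups can have their loading raised by the same amount, of order $1/(L\sqrt H)$. A common shift of that size acts as noise in the intercept of the cross-section, and delisting removes the evidence that would later separate it from $\nu$. The $T$ dates then behave like $T$ observations of $\nu$ with noise of order $1/(L\sqrt H)$.

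Related constructions show why we assume that last returns are recorded, and why some restriction on the factors is needed.

\begin{Proposition}[Failures of identification]\label{prop_fail}
Let $K\ge2$ and $q=0$, and let $n$, $L$ and $T$ be arbitrary. In each of the following cases, two economies with Gaussian errors, spells of at most $2L$ dates and an observed hazard of $1-e^{-2/L}$ generate the same law for the data.

(i) The indicator $I_{i,t}$ may depend on $\varepsilon_{i,t}$, and the two values of $\nu$ are $1/(2L)$ apart.

(ii) Assumption~\ref{a_list} holds, Assumption~\ref{a_fac} is dropped, and the two values of $\nu$ are $L^{-3/2}/40$ apart.
\end{Proposition}

Neither distance shrinks with $n$ or $T$.

\section{Conclusions}
\label{sec_conc}

Inference at rate $\sqrt{nT}$ on the cross-sectional component of risk premia does not require exogenous delisting or a model of delisting. Under our assumptions, it remains available while $n$ is small relative to $HL^2$. Beyond that point, in the cases covered by the lower bound, more stocks do not improve the worst-case rate. The choice of characteristics thus has a cost that a count of parameters misses, since a rapidly changing characteristic lowers the cap and a persistent one may not. Our analysis keeps the numbers of factors, instruments and characteristics fixed. It does not cover adaptive penalties with diverging weights, and the lower bound does not cover a single factor.

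\appendix

\section{Regularity conditions}
\label{app_reg}

\begin{Bassumption}\label{b_bound}
The norms of $f_t$, $Z_{t-1}$, $Z_{i,t-1}$ and $\nu$ are at most $M$, and $(nT)^{-1}\sum_{i,t}\E[I_{i,t}\|\beta_i\|^2]\le M$.
\end{Bassumption}

\begin{Bassumption}\label{b_err}
For all $\G_t$-measurable scalars $u_i$, we have $\E[(\sum_iu_i\varepsilon_{i,t})^4\mid\G_t]\le M(\sum_iu_i^2)^2$.
\end{Bassumption}

\begin{Bassumption}\label{b_pe}
For $1\le k<t\le T$, the probability that $\eig_{\min}\sum_{j=1}^kc_{t-j}c_{t-j}^\top<k/M$ is at most $M/k$.
\end{Bassumption}

\begin{Bassumption}\label{b_len}
For every stock, $\sum_tI_{i,t}\le ML^2/\log L$.
\end{Bassumption}

\begin{Bassumption}\label{b_var}
Let $\xi_t=n^{-1/2}m_tD_t^\top\sum_iJ_{i,t}\omega_ib_{i,t}\varepsilon_{i,t}$. Then $T^{-1}\sum_t\E[\xi_t\xi_t^\top\mid\G_t]$ converges in probability to a nonrandom positive definite matrix $V$.
\end{Bassumption}

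Assumption~\ref{b_bound} bounds the regressors, as in BGS. Assumption~\ref{b_err} is an approximate factor structure with fourth moments. It allows heteroskedasticity and blocks of dependent stocks of bounded size. By Jensen's inequality, it bounds the largest eigenvalue of the conditional error covariance. Assumption~\ref{b_pe} follows from Chebyshev's inequality, for $M$ large, if $c_t$ is stationary, $\E[c_tc_t^\top]$ is positive definite, and the entries of $c_tc_t^\top$ have absolutely summable autocovariances. Assumption~\ref{b_len} prevents a few badly estimated stocks from filling the panel by outliving the others. It is automatic when $T\le ML^2/\log L$. Assumption~\ref{b_var} is used only for the limit distribution.

\section{Proof of Lemma~\ref{lem_track}}
\label{app_lemma}

\paragraph{Step 1: first-pass errors.} Let $\Delta_i=\beta_i-\hat\beta_i$ if stock $i$ is ever seasoned, and $\Delta_i=0$ otherwise. For every stock, put
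\[
S_i=\sum_tI_{i,t}\,\mathbf 1\Big\{\sum_{s\le t}I_{i,s}\le L\Big\}\,x_{i,t}\varepsilon_{i,t}.
\]
The summands are martingale differences by Assumption~\ref{a_list}, so $\sum_i\E\|S_i\|^2\le C\sum_{i,t}\E[I_{i,t}]\le CnT$. For a seasoned stock, the first-order condition in (\ref{eq_first}) gives $\|\Delta_i\|\le\chi(\|S_i\|/L+M/\sqrt L)$. At most $nT/L$ stocks are ever seasoned. Hence
\begin{equation}
\E\|\Delta\|_n^2\le CT/L^2 .
\label{eq_Delta}
\end{equation}

\paragraph{Step 2: proof of (i).} We have $U_t=\Phi_t\Delta+\tilde\varepsilon_t$, where $\tilde\varepsilon_t=n^{-1}\sum_i\bar w_{i,t}\varepsilon_{i,t}$ satisfies $\E[\tilde\varepsilon_t\mid\G_t]=0$ and $\E[\|\tilde\varepsilon_t\|^2\mid\G_t]\le C/n$. Put
\[
e_t=\Phi_t(\Delta-\hat v_t),\qquad \Lambda_t=\Phi_tG_t^{-1}\Phi_t^* .
\]
Both are $\G_t$-measurable, because $\Phi_t\Delta$ involves only stocks whose first pass ended before $t$. Also $e_t$ is square integrable, and the Cauchy--Schwarz inequality gives $\|\Lambda_t\|\le\|c_t\|^2h_t\le Ch_t$.

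Let $F_t$ be the minimum value in (\ref{eq_ridge}), so that $F_1=0$. The objective at $\hat v_t+u$ equals $F_t+\langle u,G_tu\rangle_n$, and $U_t-\Phi_t\hat v_t=e_t+\tilde\varepsilon_t$. Therefore
\begin{align*}
F_{t+1}-F_t&=\min_u\big\{\langle u,G_tu\rangle_n+\|e_t+\tilde\varepsilon_t-\Phi_tu\|^2\big\}\\
&=(e_t+\tilde\varepsilon_t)^\top(I+\Lambda_t)^{-1}(e_t+\tilde\varepsilon_t).
\end{align*}
Evaluating the last objective at $v=\Delta$ gives, on every sample path, $F_{T+1}\le\delta\|\Delta\|_n^2+\sum_t\|\tilde\varepsilon_t\|^2$. We sum the increments and take expectations. The cross terms vanish, and $\|I-(I+\Lambda_t)^{-1}\|\le C\min(1,h_t)$. With (\ref{eq_Delta}), this yields
\[
\sum_t\E\big[e_t^\top(I+\Lambda_t)^{-1}e_t\big]\le CT\Big(\frac{\delta}{L^2}+\frac{\bar h}{n}\Big).
\]
The left side is at least $c\sum_t\E[\rho_t\|e_t\|^2]$. Now $e_t$ is affine in $f_t$ with $\F_{t-1}$-measurable coefficients, and its slope is
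\[
E_t=\frac1n\sum_i\bar w_{i,t}\{W_{i,t}(\Delta_i-\hat v_{i,t})\}^\top .
\]
Assumption~\ref{a_fac} gives $\E[\|e_t\|^2\mid\F_{t-1}]\ge\|E_t\|^2/M$. Since $\rho_t$ is $\F_{t-1}$-measurable and $\Gamma_t-\hat\Gamma_t=P_tE_t$, part (i) follows.

\paragraph{Step 3: proof of (ii) and (iii).} Let $\gamma$ be a vector of the same dimension as $c_t$. The matrix $\bar w_{i,t}x(z_{i,t},\gamma)^\top$ is a quadratic function of the bounded vector $J_{i,t}z_{i,t}$. Its coefficients do not depend on $t$ and are bounded by $C\|\gamma\|$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\|\Phi_t(\gamma)-\Phi_{t-1}(\gamma)\|\le C\|\gamma\|\sqrt{\tau_t}.
\label{eq_move}
\end{equation}
Fix $k<t$, let $N_t=\sum_{j=1}^kc_{t-j}c_{t-j}^\top$, and let $\mathcal E_t$ be the event $\{\eig_{\min}N_t\ge k/M\}$. On this event, for a unit vector $\gamma$, the numbers $u_j=c_{t-j}^\top N_t^{-1}\gamma$ satisfy
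\[
\sum_{j=1}^ku_jc_{t-j}=\gamma,\qquad \sum_{j=1}^ku_j^2\le M/k,\qquad \sum_{j=1}^k|u_j|\le\sqrt M .
\]
By linearity and (\ref{eq_move}),
\[
\Phi_t(\gamma)=\sum_{j=1}^ku_j\Phi_{t-j}+\Xi,\qquad \|\Xi\|^2\le Ck\sum_{j=0}^{k-1}\tau_{t-j}.
\]
For every array $v$, the Cauchy--Schwarz inequality now gives
\[
\|\Phi_t(\gamma)v\|^2\le\Big(\frac Mk+\frac{\|\Xi\|^2}{\delta}\Big)\Big(\sum_{s<t}\|\Phi_sv\|^2+\delta\|v\|_n^2\Big).
\]
The last factor is $\langle v,G_tv\rangle_n$, so the first factor bounds $\|\Phi_t(\gamma)G_t^{-1}\Phi_t(\gamma)^*\|$. We sum over the coordinate vectors and use Assumption~\ref{a_turn} to obtain
\[
\frac1T\sum_{t>k}\E[h_t\mathbf 1_{\mathcal E_t}]\le C\Big(\frac1k+\frac{k^2}{\delta H}\Big).
\]
With Assumption~\ref{b_pe} and Markov's inequality, it follows that
\begin{align*}
\frac1T\sum_t\Pr(h_t>B)&\le\frac kT+\frac Mk+\frac CB\Big(\frac1k+\frac{k^2}{\delta H}\Big),\\
\bar h&\le\frac kT+\frac Ck+\frac{Ck^2}{\delta H}.
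\end{align*}
For (ii), recall that $\delta H\ge1$, take the upper limit along the sequence, and let $B\to\infty$ and then $k\to\infty$. For (iii), take the upper limit and let $k\to\infty$. \hfill$\square$

\section{Proof of Theorem~\ref{th_upper}}
\label{app_upper}

Put $g_t=f_t+\nu_t$ and $\bar\varepsilon_t=n^{-1}\sum_iw_{i,t}\varepsilon_{i,t}$. Then
\[
y_t=\Gamma_tg_t+\bar\varepsilon_t,\qquad \E[\bar\varepsilon_t\mid\G_t]=0,\qquad \E[\|\bar\varepsilon_t\|^2\mid\G_t]\le C/n .
\]
Let $\varrho^2$ denote the left side of Lemma~\ref{lem_track}(i). By (\ref{eq_delta}), $\delta/L^2\le1/\min(n,HL^2)$. Since $\bar h\le1$,
\begin{equation}
\varrho^2\le C/\min(n,HL^2)\to0 .
\label{eq_varrho}
\end{equation}

\paragraph{Step 1: the weights.} Let $w^\circ_{i,t}=J_{i,t}W_{i,t}\psi(\beta_i)=J_{i,t}\omega_ib_{i,t}$. The map $\psi$ is 1-Lipschitz, so (\ref{eq_Delta}) and Assumption~\ref{b_len} give
\begin{equation}
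\frac1{nT}\sum_{i,t}\E\|w_{i,t}-w^\circ_{i,t}\|^2\le\frac{CL^2}{T\log L}\,\E\|\Delta\|_n^2\le\frac{C}{\log L}.
\label{eq_w}
\end{equation}
Both sets of weights are bounded, and at most $n$ of them are nonzero at each date. By Assumption~\ref{b_bound} and the Cauchy--Schwarz inequality,
\begin{equation}
\begin{gathered}
\frac1T\sum_t\E\big[\|\Gamma_t\|^2+\|Q_t\|^2+\|y_t\|^2\big]\le C,\\
\frac1T\sum_t\E\|D_t^\top\Gamma_tD_t-Q_t\|\to0 .
\end{gathered}
\label{eq_mom}
\end{equation}

\paragraph{Step 2: the pilot.} The equation for $\tilde\nu$ reads
\[
\tilde Q(\tilde\nu-\nu)=\frac1T\sum_tm_t(\hat\alpha,\nu)D_t^\top y_t,
\]
where $\tilde Q=T^{-1}\sum_tD_t^\top y_t\{f_t-\mu_t(\hat\alpha)\}^\top\Sigma_t(\hat\alpha)^{-1}D_t$. Replacing $\hat\alpha$ by $\alpha_0$ changes $\tilde Q$ and the right side by $O_p(T^{-1/2})$. At $\alpha_0$, the summands on the right are martingale differences by (\ref{eq_sdf}), and those of $\tilde Q$ have conditional mean $D_t^\top\Gamma_tD_t$. Thus (\ref{eq_mom}) shows that the right side is $O_p(T^{-1/2})$ and that $\tilde Q=Q+o_p(1)$. By Assumption~\ref{a_id}, $\tilde\nu-\nu=O_p(T^{-1/2})$.

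Let $\hat u$ stack $\hat\alpha-\alpha_0$ and $\tilde\nu-\nu$. Taylor's formula gives, uniformly in $t$,
\begin{equation}
\hat m_t=m_t+\dot m_t^\top\hat u+O_p(T^{-1}),\qquad \hat u=O_p(T^{-1/2}),
\label{eq_taylor}
\end{equation}
where $m_t$ and the gradient $\dot m_t$ are bounded and $\G_t$-measurable.

\paragraph{Step 3: the matrix $\hat Q$.} In $\hat Q$, replace successively $\hat\Gamma_t$ by $\Gamma_t$, $\hat m_t$ by $m_t$, and $m_t$ by 1. The three errors are $O_p(\varrho)$, $O_p(T^{-1/2})$ and $O_p(T^{-1/2})$. The last bound holds because $m_t-1$ is a martingale difference and its multiplier is $\F_{t-1}$-measurable. With (\ref{eq_varrho}) and (\ref{eq_mom}), we get $\hat Q=T^{-1}\sum_t\rho_tQ_t+o_p(1)$. Each $Q_t$ is positive semidefinite, so for every $B>0$,
\[
\frac1T\sum_t\rho_tQ_t\succeq\frac1{1+B}\Big(Q-\frac1T\sum_t\mathbf 1\{h_t>B\}Q_t\Big).
\]
The expected norm of the subtracted matrix is at most $C\{T^{-1}\sum_t\Pr(h_t>B)\}^{1/2}$. By Lemma~\ref{lem_track}(ii), its upper limit can be made arbitrarily small by the choice of $B$. Assumption~\ref{a_id} and Markov's inequality then show that $\hat Q$ is invertible with probability tending to one, and that $\|\hat Q^{-1}\|=O_p(1)$.

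\paragraph{Step 4: the rate.} When $\hat Q$ is invertible, (\ref{eq_nu}) gives
\[
\hat Q(\hat\nu-\nu)=\frac1T\sum_t\rho_t\hat m_tD_t^\top(\Gamma_t-\hat\Gamma_t)g_t+\frac1T\sum_t\rho_t\hat m_tD_t^\top\bar\varepsilon_t .
\]
With $m_t$ in place of $\hat m_t$, the first average consists of martingale differences by (\ref{eq_sdf}), so it is $O_p(\varrho/\sqrt T)$. The replacement also costs $O_p(\varrho/\sqrt T)$, because $\max_t|\hat m_t-m_t|=O_p(T^{-1/2})$.

In the second average, we insert (\ref{eq_taylor}). The martingale average $T^{-1}\sum_t\rho_tD_t^\top\bar\varepsilon_t\dot m_t^\top$ is $O_p((nT)^{-1/2})$, and $T^{-1}\sum_t\|\bar\varepsilon_t\|=O_p(n^{-1/2})$. Hence
\begin{equation}
\hat Q(\hat\nu-\nu)=\frac1T\sum_t\rho_tm_tD_t^\top\bar\varepsilon_t+O_p\Big(\frac{\varrho}{\sqrt T}+\frac1{T\sqrt n}\Big).
\label{eq_exp}
\end{equation}
The leading term is $O_p((nT)^{-1/2})$. Step 3 and (\ref{eq_varrho}) give the stated rate.

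\paragraph{Step 5: the limit distribution.} If $n=o(HL^2)$, then $\delta H\to\infty$ and $n\delta/L^2\to0$. Lemma~\ref{lem_track} gives $\bar h\to0$ and $n\varrho^2\to0$. Put $\xi_t'=\sqrt n\,\rho_tm_tD_t^\top\bar\varepsilon_t$. Since $1-\rho_t\le\min(1,h_t)$, Assumption~\ref{b_err} and (\ref{eq_w}) give
\begin{equation}
\frac1T\sum_t\E\|\xi_t'-\xi_t\|^2\le C\Big(\bar h+\frac1{\log L}\Big)\to0 .
\label{eq_xi}
\end{equation}
Both $\xi_t$ and $\xi'_t$ are $\G_{t+1}$-measurable and centered given $\G_t$. So (\ref{eq_exp}) becomes
\[
\sqrt{nT}\,\hat Q(\hat\nu-\nu)=T^{-1/2}\sum_t\xi_t+o_p(1).
\]
The fourth moments of $\xi_t$ are bounded by Assumption~\ref{b_err}, which implies the conditional Lindeberg condition. The conditional variances converge by Assumption~\ref{b_var}. The martingale central limit theorem \citep[Corollary 3.1]{hh} gives the limit $N(0,V)$. The same moment bound gives $T^{-1}\sum_t\xi_t\xi_t^\top\to V$ in probability.

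Finally,
\[
\hat\xi_t-\xi_t'=\sqrt n\,\rho_tD_t^\top\big\{\hat m_t(\Gamma_t-\hat\Gamma_t)g_t-\hat m_t\hat\Gamma_tD_t(\hat\nu-\nu)+(\hat m_t-m_t)\bar\varepsilon_t\big\}.
\]
The time averages of the squared norms of the three terms are $O_p(n\varrho^2)$, $O_p(T^{-1})$ and $O_p(T^{-1})$. With (\ref{eq_xi}), we obtain $T^{-1}\sum_t\|\hat\xi_t-\xi_t\|^2=o_p(1)$. Thus $\hat V\to V$ in probability, and Slutsky's theorem completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{th_lower}}
\label{app_lower}

Write $\phi(\cdot;\Pi)$ for the centered Gaussian density with precision matrix $\Pi$. The following inequality lets us turn one Gaussian law into a shifted pair of Gaussian laws by rejecting a small fraction of draws.

\begin{Lemma}[Gaussian selection]\label{lem_gauss}
In dimension one or two, let $0<a\le1$, $u^\top\Pi u\le a^2/4$ and $v^\top\Pi v\le a/8$. Then, for all $y$,
\[
\tfrac12e^{-2a}\big\{\phi(y-u-v;(1+a)\Pi)+\phi(y-u+v;(1+a)\Pi)\big\}\le\phi(y;\Pi).
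\]
\end{Lemma}

\begin{proof}
By a linear change of variables, we may take $\Pi=I$. With $x=y-u$, the average of the two densities divided by $\phi(y;I)$ is at most
\[
(1+a)\exp\Big\{-\frac a2\|x\|^2+u^\top x+\frac12\|u\|^2\Big\}\cosh\{(1+a)v^\top x\}.
\]
Since $\cosh t\le e^{t^2/2}$, the last factor is at most $\exp(a\|x\|^2/4)$. Maximizing over $x$ bounds the ratio by $(1+a)\exp(\|u\|^2/a+\|u\|^2/2)$, which is at most $\exp(a+a/4+a^2/8)\le e^{2a}$.
\end{proof}

\paragraph{Step 1: the economies.} Put
\[
a=\frac1L,\qquad \kappa=\frac1{40L\sqrt H},\qquad \nu_*=\frac{\kappa}{\pi\sqrt T}.
\]
An economy is indexed by $\nu_1\in\{0,\nu_*\}$ and by a nonrandom sequence $(s_t)\in[-\kappa,\kappa]^T$. Only the first coordinate of $\nu$ can be nonzero, so $D_t\nu=\nu_1\mathbf e_1$. In this appendix and the next, $\nu_1$ denotes that coordinate. The coordinates of $f_t$ are independent symmetric signs, and those of $Z_t$ are independent and uniform on $[-1,1]$. These common variables are independent of each other, over time, and of all the stock-level draws below.

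A generation of $n$ stocks enters at each of the dates $1,2L+1,4L+1,\ldots$, and its survivors are withdrawn after $2L$ dates. Within a generation, the base loadings $b_i^0$ run cyclically through $\mathbf e_1,\mathbf e_1+\mathbf e_2,\ldots,\mathbf e_1+\mathbf e_K$. Let $\bar z_{i,t}=1$ if $q=0$, and $\bar z_{i,t}=(1,Z_{i,t-1,1})^\top$ if $q\ge1$. The loadings are
\[
b_{i,t}=b_i^0+(\bar z_{i,t}^\top\theta_i)\,\mathbf e_2 ,
\]
where $\theta_i$ is an unobserved coefficient drawn at time 0. The errors of listed stocks are independent standard normal draws. Observing $R_{i,t}$ is equivalent to observing
\begin{equation}
Y_{i,t}=f_{t,2}(R_{i,t}-b_i^{0\top}f_t)=\bar z_{i,t}^\top\theta_i+\nu_1f_{t,2}+f_{t,2}\,\varepsilon_{i,t}.
\label{eq_Y}
\end{equation}

For $q\ge1$, consider $S=\max(2,\lfloor\sqrt{H/q}\rfloor)$ equally spaced points from $-1$ to $1$. The reference chain starts from the uniform law on these points. It moves one step up or down with equal probabilities, and stays put when the move is blocked. Characteristics $2,\ldots,q$ are independent copies of this chain. The first characteristic also starts from an independent uniform draw. It has the same two possible successors $z^-<z^+$ as the chain, but Step 2 will choose between them. Attach to these successors the vectors
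\[
\ell^\pm=\pm\frac{(-z^+-z^-,\ 2)^\top}{z^+-z^-},
\]
and let $\ell_{i,t}$ be the vector attached to the value taken by $Z_{i,t-1,1}$. At the entry date, put $\ell_{i,t}=(1,0)^\top$. For $q=0$, put $\ell_{i,t}=1$ at all dates. Since $z^+-z^-\ge2/(S-1)$ and $S-1\le\sqrt H$, we always have
\begin{equation}
\bar z_{i,t}^\top\ell_{i,t}=1,\qquad \|\ell_{i,t}\|\le2\sqrt H .
\label{eq_ell}
\end{equation}

\paragraph{Step 2: the delisting rule.} We drop the index $i$ and set
\[
\zeta_t=s_t+\nu_1f_{t,2}.
\]
At the entry date $t_0$, let $\eta_{t_0}=0$ and $\Pi_{t_0}=LI$. The coefficient $\theta$ has the law $N(s_{t_0}\ell_{t_0},I/L)$, independently across stocks. While the stock is listed, define
\begin{align*}
\bar\Pi_t&=\Pi_t+\bar z_t\bar z_t^\top, & \iota_t&=\bar\Pi_t^{-1}\bar z_t\,(Y_t-\bar z_t^\top\eta_t-\zeta_t),\\
\Pi_{t+1}&=(1+a)\bar\Pi_t, & \bar\eta_t&=\eta_t+s_t\ell_t+\iota_t,
\end{align*}
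and
\[
\eta_{t+1}=\begin{cases}\eta_t+\iota_t&\text{if }q=0,\\ \eta_t+\zeta_t\ell_t+\iota_t&\text{if }q\ge1.\end{cases}
\]
The stock is listed for at most $2L$ dates, so $\bar\Pi_t\preceq(1+a)^{2L}(L+4L)I\preceq40L\,I$. Lemma~\ref{lem_gauss} therefore applies to $\bar\Pi_t$ whenever
\begin{equation}
\|u\|\le L^{-3/2}/20,\qquad \|v\|\le L^{-1}/20 .
\label{eq_uv}
\end{equation}

Suppose that $t<T$ and that the stock is not due for withdrawal. If $q=0$, it remains listed at $t+1$ with probability
\[
e^{-2a}\,\frac{\phi(\theta-\eta_{t+1}-s_{t+1};\Pi_{t+1})}{\phi(\theta-\bar\eta_t;\bar\Pi_t)} .
\]
This is at most one by Lemma~\ref{lem_gauss} with $u=s_{t+1}-s_t$ and $v=0$. Condition (\ref{eq_uv}) holds because $|u|\le2\kappa$ and $H=L$. If $q\ge1$, the stock remains listed and its first characteristic moves to $z^\pm$ with probability
\[
\frac{e^{-2a}}2\,\frac{\phi(\theta-\eta_{t+1}-s_{t+1}\ell^\pm;\Pi_{t+1})}{\phi(\theta-\bar\eta_t;\bar\Pi_t)} .
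\]
The two probabilities sum to at most one by Lemma~\ref{lem_gauss} with $u=\nu_1f_{t,2}\ell_t$ and $v=s_{t+1}\ell^+$. Condition (\ref{eq_uv}) follows from (\ref{eq_ell}) and $T\ge L$. In both cases the stock is delisted with the remaining probability.

These decisions use independent uniform variables, the coefficient $\theta$, and data dated $t$ or earlier. Let $\F_t$ be generated by all draws up to and including the decisions taken after date $t$. Then Assumption~\ref{a_list} holds, and Assumption~\ref{a_fac} holds with the known moments $\mu_t=0$ and $\Sigma_t=I_K$.

\paragraph{Step 3: the law of the data.} Condition on the whole path of the common variables. The stocks are then independent. Consider a stock listed at $t$, and condition also on its observed history, including $\bar z_t$ but not $Y_t$. We claim that
\begin{equation}
\theta\sim N(\eta_t+s_t\ell_t,\ \Pi_t^{-1}).
\label{eq_post}
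\end{equation}
This holds at entry. If it holds at $t$, then (\ref{eq_Y}) and (\ref{eq_ell}) give the conditional law
\begin{equation}
Y_t\sim N\big(\bar z_t^\top\eta_t+\zeta_t,\ 1+\bar z_t^\top\Pi_t^{-1}\bar z_t\big).
\label{eq_pred}
\end{equation}
Gaussian updating gives $\theta\sim N(\bar\eta_t,\bar\Pi_t^{-1})$ once $Y_t$ is observed. Multiplying this density by a probability from Step 2 cancels the denominator. Thus the stock survives with conditional probability $e^{-2a}$. When $q\ge1$, each successor has probability one half given survival. Given the outcome, (\ref{eq_post}) holds at $t+1$, which proves the claim.

There are two consequences. First, listing durations have a constant hazard up to age $2L$. While a stock is listed, its characteristics follow independent reference chains, independently of its duration and of the common variables. Second, the recursions for $\eta_t$ and $\Pi_t$ use only the observed data and the sequence $\zeta=(\zeta_t)$. By (\ref{eq_pred}), \emph{given the common variables, the law of the whole panel depends on $\nu_1$ and $(s_t)$ only through $\zeta$.}

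\paragraph{Step 4: comparison of two mixtures.} Give the $s_t$ independent priors with density $\varphi(s)=\kappa^{-1}\cos^2\{\pi s/(2\kappa)\}$ on $[-\kappa,\kappa]$. Extended by zero, $\sqrt\varphi$ is absolutely continuous, and the square of its derivative integrates to $\pi^2/(4\kappa^2)$. Therefore
\[
\int\Big\{\sqrt{\varphi(s\pm\nu_*)}-\sqrt{\varphi(s)}\Big\}^2ds\le\frac{\pi^2\nu_*^2}{4\kappa^2}=\frac1{4T}.
\]
This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance. Given the common variables, the laws of $\zeta$ under $\nu_1=0$ and $\nu_1=\nu_*$ are thus within $1/2$ in total variation. By Step 3, so are the two mixture laws of the data, for every $n$.

The events $\{|\check\nu_1|<\nu_*/2\}$ and $\{|\check\nu_1-\nu_*|<\nu_*/2\}$ are disjoint. Their probabilities under the respective mixtures therefore sum to at most $3/2$. Under one of the mixtures, and hence in at least one economy of the family,
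\[
\Pr\Big(\|\check\nu-\nu\|\ge\frac1{80\pi\sqrt{THL^2}}\Big)\ge\frac14 .
\]
Since $80\pi<252$, this is the required bound when $n\ge HL^2$.

When $n<HL^2$, we use two simpler economies. Take $\theta_i=0$, let each stock survive independently with probability $e^{-2a}$ at each date before its withdrawal, and let all characteristics follow independent reference chains. Compare $\nu_1=0$ with $\nu_1=(nT)^{-1/2}$. At most $nT$ returns are observed, so the Kullback--Leibler divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. In one of the two economies, the error is then at least $(nT)^{-1/2}/2$ with probability at least $1/4$.

\paragraph{Step 5: the remaining assumptions.} In all these economies, the durations, characteristics and common variables have the same joint law, and $\E\|\theta_i\|^2\le3/L$. The checks below are therefore uniform over the family. In this step, the constants $c$ depend only on $(K,p,q)$.

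Assumptions~\ref{b_bound}, \ref{b_err} and \ref{b_len} are immediate. The vectors $c_t$ are bounded and i.i.d. Their entries are distinct monomials in independent variables, of degree at most one in each sign, so $\E[c_tc_t^\top]$ is positive definite. Chebyshev's inequality gives Assumption~\ref{b_pe}. Each stock has one spell, and a squared step of the chain is at most $36q/H$. Hence $T^{-1}\sum_t\tau_t\le2(1+q)/L+36q^2/H$, which gives Assumption~\ref{a_turn}.

For Assumption~\ref{a_id}, we first show that $\Omega_i=L^{-1}\sum_{t\in\mathcal T_i}z_{i,t}z_{i,t}^\top$ satisfies $\eig_{\min}\Omega_i\ge c$ with probability at least $c$, given that the stock is listed for $2L$ dates. This is trivial for $q=0$, so let $q\ge1$ and $L\ge4q$. The reference chain is stationary and centered, with variance $\sigma^2\ge1/3$. Its transition matrix is symmetric, with eigenvalues $\cos(\pi j/S)$, $0\le j<S$. Its autocovariance at lag $k$ is thus at most $\sigma^2\cos^k(\pi/S)$ in absolute value. The covariance matrix of a path of length $L$ has trace $L\sigma^2$ and largest eigenvalue at most
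\[
\sigma^2\,\frac{1+\cos(\pi/S)}{1-\cos(\pi/S)}\le\frac{\sigma^2S^2}{2}\le\frac{\sigma^2L}{2q}.
\]
So the expected squared distance of the path from any fixed subspace of dimension at most $q$ is at least $L\sigma^2/2\ge L/6$. Apply the Gram--Schmidt procedure to the constant vector and the $q$ independent paths. This gives $\E[\det\Omega_i]\ge6^{-q}$. The claim follows because $\det\Omega_i\le1$ and $\|\Omega_i\|\le1+q$.

Consider a generation whose $2L$ dates all lie in the sample. Call a stock good if it is listed throughout and $\eig_{\min}\Omega_i\ge c$. These events are independent across stocks, and each has probability at least $ce^{-4}$. Given the duration and the characteristics, $\hat Q_{x,i}$ has variance $O(1/L)$, and its mean is a principal submatrix of $\Omega_i\otimes\E[c_tc_t^\top]$. For $\chi$ large enough, a good stock is therefore trimmed with probability $O(1/L)$.

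By the law of large numbers and Markov's inequality, with probability tending to one, each of the $K$ base loadings is carried by at least $cn$ stocks that are seasoned during the whole second half of the generation. With probability tending to one, the sum of $\tilde Z_{t-1}\tilde Z_{t-1}^\top$ over that half is also at least $cL\,I$. The base loadings span $\real^K$, and $D_t^\top b_i^0=b_i^0\otimes\tilde Z_{t-1}$. So the generation contributes at least $cnL\,I$ to
\[
nT\,Q^0=\sum_{i,t}J_{i,t}D_t^\top b_i^0b_i^{0\top}D_t .
\]
There are at least $T/(4L)$ complete generations. By Markov's inequality, at least half of them make this contribution with probability tending to one, and then $Q^0\succeq cI$. Finally, for $\chi$ large enough, $\|\omega_ib_{i,t}b_{i,t}^\top-b_i^0b_i^{0\top}\|\le C(\|\theta_i\|+\|\theta_i\|^2)$. Hence $\E\|Q-Q^0\|=O(L^{-1/2})$, and Assumption~\ref{a_id} holds. \hfill$\square$

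\section{Proof of Proposition~\ref{prop_fail}}
\label{app_prop}

We keep the generations, base loadings and common variables of Appendix~\ref{app_lower}, with $q=0$, $H=L$ and $a=1/L$.

For (i), take $\theta_i=0$ and $\nu_1\in\{0,a/2\}$. At each date, draw a standard normal error for each remaining stock, and record its return with probability
\[
e^{-2a}\,\phi(\varepsilon_{i,t}+\nu_1;1+a)\big/\phi(\varepsilon_{i,t};1).
\]
Otherwise, delist the stock without recording the return. This is a probability by Lemma~\ref{lem_gauss} with $u=-\nu_1$ and $v=0$. For both values of $\nu_1$, the return is recorded with probability $e^{-2a}$, and $R_{i,t}-b_i^{0\top}f_t$ then has the law $N(0,1/(1+a))$, independently of the past and of the common variables.

For (ii), let $\F_0$ contain the whole path of the factors. For $q=0$, Steps 2 and 3 of Appendix~\ref{app_lower} place no restriction on $\nu_1$. They remain valid when $(s_t)\in[-\kappa,\kappa]^T$ is a function of the factor path, except that Assumption~\ref{a_fac} now fails. Compare the economy $\nu_1=0$, $s_t=0$ with the economy $\nu_1=\kappa$, $s_t=-\kappa f_{t,2}$. In both, $\zeta_t=0$ for all $t$, so the data have the same law. Their parameters differ by $\kappa=L^{-3/2}/40$. \hfill$\square$

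\end{document}
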